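\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\audit}{\textsc{Audit}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QED}{\hfill\rule{2mm}{2mm}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}~}
\newcommand{\seesupp}{\noindent\textbf{Proof:}~See supplement.\par\smallskip}

\begin{document}

\title{How the Arithmetic of Class Sizes Governs the Cost of an Exact
Count-Based Fairness Audit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Class Sizes and the Cost of a Fairness Audit}
\institute{}
\maketitle

\begin{abstract}
The count-based audit of Davidson and Ravi asks whether some disjunction of
$m$ protected status variables is under-represented by a gap $\gamma$ in some
class of a population of $N$ people. We show that its difficulty depends on
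the arithmetic of the class sizes. For a fixed number of classes of comparable
sizes and $\gamma\le 1/2$, we define a lattice parameter $W$ from the sizes
and $\gamma$ alone. The audit can be done in time
$2^{O((W+1)\log N\log m)}$, and any 3-SAT formula with at most a small
constant times $W$ clauses can be encoded with exactly those sizes. For
example, take $\gamma=3/(2n)$ and $m\le n$, and assume the Exponential Time
Hypothesis (ETH). The optimal time is then polynomial for sizes $(n,n)$, is
$n^{\Theta(\log n)}$ for sizes $(n,n+1)$, and is $2^{n^{1/2+o(1)}}$ for sizes
$(n,n+\lfloor\sqrt n\rfloor)$. For arbitrary classes we give an algorithm with
exponent $O((1+\sqrt\gamma N)\log N\log m)$, in which the term $\sqrt\gamma N$
is necessary under ETH.

\keywords{Auditing \and Fairness \and Exact Algorithms \and Geometry of
Numbers \and Complexity}
\end{abstract}

\section{Introduction and Motivation}

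Algorithms and human processes both divide people into classes, and an audit
checks whether the division is fair. A division can be fair to each protected
status variable (PSV) and still be unfair to a combination of them
\cite{KNRW}, so the auditor faces exponentially many groups. Davidson and Ravi
\cite{DR} formulate this search for any number of classes. Their count-based
test looks for a disjunction of PSVs whose frequency in one class is lower, by
at least $\gamma$, than its frequency in the rest of the population. They
prove that a version with one target class and two prescribed coverage
thresholds is NP-complete.

We ask how far such a hardness result can be pushed for the full test. An
auditor knows the class sizes and $\gamma$ before looking at any PSV. In
applications such as electoral districts, the sizes are equal or nearly equal
by design. A reduction that chooses its own class sizes says little about
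these settings. It turns out that the choice matters a great deal: under ETH,
adding one person to one class can make a polynomial-time audit
superpolynomial. Our contributions are as follows.

\begin{enumerate}
\item We define the \emph{width} $W$ of the class sizes at gap $\gamma$. For a
fixed number of classes of comparable sizes, we give an exact algorithm whose
exponent is $W+1$ times logarithmic factors (Theorem~\ref{thm:upper}).
\item In the same setting, for \emph{every} choice of sizes and
$\gamma\le1/2$, we embed 3-SAT with $\Omega(W)$ clauses in the audit
(Theorem~\ref{thm:lower}). This is our main lower bound.
\item We show that $W$ has order $\gamma N$ for $K$ equal classes, order
$\gamma^{1-1/K}N$ for most choices of $K$ comparable sizes (when $\gamma$ is
at least about $1/N$), and order $\sqrt\gamma N$ for the worst pair of sizes
(Proposition~\ref{pro:width}). Up to logarithms, no number or choice of
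classes needs an exponent above $1+\sqrt\gamma N$ (Theorem~\ref{thm:all}).
\item For two classes of size $n$, where a difference of $B$ people counts as
unfair, we find a shortest explanation in time $n^{2B}$ times a polynomial.
Under the Strong ETH, the constant 2 is optimal as $B$ grows. For sizes $n$
and $n+1$, fixed $B\ge2$, $\gamma=(B-\frac12)/n$ and $m\le n$, the optimal
time under ETH is $n^{\Theta(B\log n)}$. The worst-case length of a shortest
explanation jumps from about $(2B-1)\log(n/B)$ to more than $n/2$
(Theorems~\ref{thm:equal} and~\ref{thm:plusone}).
\end{enumerate}

\head{Organization.} After an overview, we define the audit and its width. We
then give the algorithms, the lower bound, and sharper results for two nearly
equal classes. Related work and conclusions follow. All proofs are in the
supplement.

\section{High Level Overview of Our Approach}

A PSV combination covers some number of people in each of the $K$ classes, and
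so gives a point of $\Z^K$. The audit accepts the points in a convex tube
around the line of exact proportionality. Our results come from studying how
the integer lattice meets this tube. Table~\ref{tab:overview} shows the
outcome for one value of $\gamma$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Class sizes} & \textbf{Width} & \textbf{Algorithm} &
\textbf{ETH lower bound}\\ \hline
$n,\ n$ & $\Theta(1)$ & polynomial & \\ \hline
$n,\ n+1$ & $\Theta(1)$ & $n^{O(\log n)}$ & $n^{\Omega(\log n)}$\\ \hline
$n,\ n+\lfloor n^\theta\rfloor$ & $\Theta(n^\theta)$ &
$2^{O(n^\theta\log^2n)}$ & $2^{\Omega(n^\theta)}$\\ \hline
$K$ typical sizes in $(n,2n]$ & $\Theta(n^{1/K})$ &
$2^{O(n^{1/K}\log^2n)}$ & $2^{\Omega(n^{1/K})}$\\ \hline
\end{tabular}
\smallskip
\caption{The cost of the audit with $\gamma=3/(2n)$ and $m\le n$. Here $K$ and
the rational number $\theta\in(0,1/2]$ are fixed, and ``typical'' refers to
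Proposition~\ref{pro:width}(d).}
\label{tab:overview}
\end{table}

\head{How we detect unfairness.} When $W$ is small, a few parallel lines
contain all the accepted lattice points. A polynomial of low degree detects
whether any combination falls off these lines. This does not finish the audit,
because a line can run partly inside the tube and partly outside it. However,
coverage only grows when PSVs are added. By convexity, it is enough to test
the minimal and maximal combinations on each line. We show that a minimal one
has few PSVs and that a maximal one is determined by a few people.

\head{How we prove hardness.} When $W$ is large, the tube contains a large
two-dimensional grid of lattice points. We find a rejected point that is the
corner of a parallelogram of otherwise accepted grid points. We then build a
population in which every nonempty combination lands in this parallelogram,
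and only an exact cover lands on the corner. The directions of the grid must
be nonnegative, since they count people. Arranging this for arbitrary
comparable class sizes is the main step.

\section{A Formulation of the Audit and Its Width}\label{sec:form}

There are $K\ge2$ nonempty classes, with sizes $\vn=(n_1,\dots,n_K)$ and total
size $N$. Each person $p$ has a set $P_p\subseteq[m]$ of PSVs, where $m\ge2$.
A set $S\subseteq[m]$ \emph{covers} $p$ if $S\cap P_p\ne\emptyset$. Let
$c(S)\in\Z^K$ list the number of covered people in each class. For $c\in\R^K$
put
\[
D_i(c)=\frac{\sum_{j\ne i}c_j}{N-n_i}-\frac{c_i}{n_i}.
\]
Given a rational gap $0<\gamma\le1$, the vector $c$ is \emph{accepted} if
$D_i(c)<\gamma$ for all $i$, and \emph{rejected} otherwise.

\begin{problem}[\audit]
Given the population and $\gamma$, decide whether $c(S)$ is rejected for some
$S\subseteq[m]$. Such an $S$ is an \emph{explanation}, and its length is $|S|$.
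\end{problem}

This is the count-based test in Table~1 of \cite{DR}. It differs from the
single-class problem proved NP-complete there, which fixes the target class
and coverage thresholds $\alpha<\beta$. For two classes, \audit{} asks whether
that problem has a solution for some target and some thresholds with
$\beta-\alpha=\gamma$. Our algorithms do not solve the problem with fixed
thresholds.

The \emph{rates} of $c\in\R^K$ are $x_i(c)=c_i/n_i$. Its \emph{spread} is the
seminorm $\spr(c)=\max_ix_i(c)-\min_ix_i(c)$.

\begin{definition}
Equip $\R^K$ with the norm
$\|c\|=\max\{\max_i|x_i(c)|,\ \spr(c)/\gamma\}$. Let $\lambda_j$ be the least
$\lambda$ such that $\Z^K$ contains $j$ linearly independent vectors of norm
at most $\lambda$. The \textbf{width} of $(\vn,\gamma)$ is $W=1/\lambda_2$.
\end{definition}

\head{Example:} Let $\gamma=0.01$. Sizes $(100,100)$ have width 1. For sizes
$(100,110)$, consider the vectors $(1,1)$ and $(10,11)$. Ten copies of either
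one fit in the classes and have spread at most $\gamma$, so $W\ge10$.

\begin{proposition}\label{pro:width}
\begin{enumerate}
\item[(a)] For all class sizes, $W\le\sqrt\gamma N$.
\item[(b)] If every class has size $n$, then $W=\gamma n$.
\item[(c)] For sizes $(n,n+d)$ with $0\le d\le\sqrt\gamma n$, we have
$\max\{\gamma n,d\}\le W\le\gamma n+d$.
\item[(d)] For every $K$ and $\varepsilon>0$ there is a constant $C$ with the
following property. If $\gamma n\ge1$, then all but an $\varepsilon$ fraction
of the size vectors in $\{n+1,\dots,2n\}^K$ satisfy
$C^{-1}\le W/(\gamma^{1-1/K}n)\le C$.
\end{enumerate}
\end{proposition}
\seesupp

The sizes are \emph{$\rho$-comparable} if $\max_in_i\le\rho\min_in_i$.
Logarithms are to base~2, inequalities between vectors are coordinatewise, and
$O^*$ hides a polynomial in the input length.

\section{Algorithms for Count-Based Auditing}\label{sec:alg}

For a set $J$ of people, let $P_J=\bigcup_{p\in J}P_p$. Put
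$\Phi_t=\sum_{j\le t}\binom Nj$. The following lemma holds for any convex
fairness criterion.

\begin{lemma}\label{lem:witness}
Let $F\subseteq\R^K$ be convex, and let $\ell_1,\dots,\ell_{K-1}$ be linearly
independent linear forms. Suppose that on the integer points $c\in F$ with
$0\le c\le\vn$, each $\ell_j$ takes values in a nonempty finite set $V_j$. Put
$t=\sum_j|V_j|$. If $c(S)\notin F$ for some $S$, then this holds for some $S$
of one of the following types:
\begin{enumerate}
\item[(i)] $S=[m]\setminus P_J$ for a set $J$ of at most $t$ people;
\item[(ii)] $|S|\le\log\Phi_t$.
\end{enumerate}
\end{lemma}
\seesupp

There are $2^{O(t\log N\log m)}$ sets of these two types. Our algorithms test
them all.

\begin{theorem}\label{thm:upper}
Fix $K$ and $\rho$. For $K$ classes of $\rho$-comparable sizes, \audit{} can
be solved in time $O^*(2^{O((W+1)\log N\log m)})$.
\end{theorem}

\begin{theorem}\label{thm:all}
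For any number of classes of any sizes, \audit{} can be solved in time
$O^*(2^{O((1+\sqrt\gamma N)\log N\log m)})$, with absolute constants.
\end{theorem}
\seesupp

Both algorithms return an explanation when one exists. They also handle
negated PSVs, since the negations can be added as $m$ further PSVs.

\section{Proof of Computational Intractability}\label{sec:hard}

The next theorem is the converse of Theorem~\ref{thm:upper}. The reduction is
given the class sizes and the gap and cannot change them.

\begin{theorem}\label{thm:lower}
Fix $K\ge2$ and $\rho\ge1$. There are a constant $\delta>0$ and a
polynomial-time algorithm with the following behavior. Its input consists of
$\rho$-comparable sizes $\vn$ in unary, a gap $0<\gamma\le1/2$, and a 3-CNF
formula with $s$ clauses, where $1\le s\le\delta W$. Its output is a
population with class sizes exactly $\vn$ and $O(s)$ PSVs that has an
explanation if and only if the formula is satisfiable.
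\end{theorem}
\seesupp

By the sparsification lemma, ETH implies that for some $\varepsilon_0>0$,
3-SAT with $s$ clauses has no $O^*(2^{\varepsilon_0s})$ algorithm \cite{IPZ}.
Call a family of pairs $(\vn,\gamma)$ as in Theorem~\ref{thm:lower}
\emph{constructible} if, given $s$, one can write down in time polynomial in
$s$ a member (with unary sizes) such that $s\le\delta W=O(s)$. The following
is immediate.

\begin{corollary}
On every constructible family, \audit{} is NP-complete. Under ETH, there is an
$\varepsilon>0$ for which it has no $O^*(2^{\varepsilon W})$ algorithm on that
family.
\end{corollary}

The last two rows of Table~\ref{tab:overview} are constructible by
Proposition~\ref{pro:width}. For the last row, a suitable size vector is found
by exhaustive search, since $\max\{W,1\}$ is computable in polynomial time.
Likewise, for each fixed rational $\theta\in(0,1]$, the pairs with
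$\gamma=1/\lceil n^\theta\rceil$ and sizes $(n,n+\lfloor\sqrt\gamma n\rfloor)$
form a constructible family with $W=\Theta(\sqrt\gamma N)$. Under ETH, the
exponent in Theorem~\ref{thm:all} is therefore optimal up to its logarithmic
factors at each of these scales.

\section{Sharp Bounds for Two Nearly Equal Classes}\label{sec:two}

When $W$ is constant, the logarithms in Theorem~\ref{thm:upper} decide whether
the audit takes polynomial time. We show that $\log m$ can be removed for two
equal classes, and that under ETH it returns when one person is added. In this
section $B\ge1$ is an integer, $n\ge3B$, and
\[
\gamma=(B-\tfrac12)/n.
\]
For sizes $(n,n)$, a set is then an explanation exactly when its two counts
differ by at least $B$. The Strong ETH (SETH) asserts that for every $\eta>0$
there is a $\kappa$ such that $\kappa$-SAT on $\nu$ variables has no
$O(2^{(1-\eta)\nu})$ algorithm \cite{IP}.

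\begin{theorem}\label{thm:equal}
Let the class sizes be $(n,n)$.
\begin{enumerate}
\item[(a)] In time $O^*((en/B)^{2B})$ one can find a shortest explanation or
report that there is none.
\item[(b)] Assume SETH. For all constants $\varepsilon,a>0$ and every
sufficiently large fixed $B$, \audit{} has no $O(n^{(2-\varepsilon)B}m^a)$
algorithm.
\item[(c)] The largest possible length of a shortest explanation is
\[
(2B-1)\bigl(\log(n/B)\pm O(1)\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:plusone}
Let the class sizes be $(n,n+1)$, and let $B\ge2$.
\begin{enumerate}
\item[(a)] For $m\le n$, \audit{} can be solved in time $n^{O(B\log n)}$.
\item[(b)] Assume ETH. There is an absolute constant $\varepsilon>0$ such that,
for each fixed $B$, \audit{} with $m\le n$ has no
$O(n^{\varepsilon B\log n})$ algorithm.
\item[(c)] A shortest explanation can have length greater than $n/2$.
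\end{enumerate}
\end{theorem}
\seesupp

\section{Related Work}

We discuss earlier work on the complexity of auditing, and then the sources of
our techniques.

\head{Auditing and Discrepancy.} The closest work is that of Davidson and Ravi
\cite{DR}, whose test we study. Kearns et al.\ \cite{KNRW} show that auditing
a binary classifier is equivalent to weak agnostic learning, and Feldman et
al.\ \cite{FGKP} show that weak proper agnostic learning of conjunctions is
NP-hard. Giannopoulos et al.\ \cite{GKWW} prove that red-blue discrepancy for
boxes is W[1]-hard in the dimension. These results do not classify the problem
by its class sizes. N\v{e}me\v{c}ek et al.\ \cite{NKKPM} use mixed-integer
optimization to compute the largest discrepancy of a conjunction between two
samples. By De Morgan's law, our algorithms decide whether that quantity is at
least $\gamma$. We know of no earlier exact algorithm that is subexponential
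in $N$ for polynomially many PSVs and a polynomially small gap, and of no
earlier result relating the running time to the arithmetic of the class sizes.

\head{Sparse Polynomials, Lattices and Gadgets.} Gur and Tamuz \cite{GT} test
whether a sparse polynomial $f$ has values in a set $V$ by considering
$\prod_{v\in V}(f-v)$, and we use the same device. Both parts of
Lemma~\ref{lem:sparse} in the supplement are known. The first appears in Knop
et al.\ \cite[Claim~2.1]{KLMY}, and the second is the argument behind exact
inclusion-exclusion on small universes \cite{KLS}. Slicing a convex body along
thin lattice directions goes back to Lenstra \cite{Len}.
Lemma~\ref{lem:witness} combines these ideas with the monotonicity of
coverage. The population in Theorem~\ref{thm:lower} is a weighted form of the
set cover construction in \cite{DR}; the new step is placing it in the lattice
for prescribed sizes. Section~\ref{sec:two} uses the even/odd construction
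familiar from visual cryptography \cite{NS} and the standard technique of
listing partial assignments (see, e.g., \cite{PW}).

\section{Summary and Conclusions}

For a fixed number of comparable classes and $\gamma\le1/2$, one lattice
parameter bounds both the exponent of an exact audit and, from below, the size
of the 3-SAT instances that the audit can express. The two bounds agree up to
logarithmic factors. For two equal classes and a tolerance of a fixed number
of people, even the shortest explanation can be found in polynomial time.

Our results concern the exact test. The hard instances lie close to its
threshold and use disjunctions of unnegated PSVs, as in \cite{DR}. The
algorithms improve on exhaustive search only when $\gamma$ is small. It remains
open to find the right logarithmic factors for typical sizes, and the right
parameter for classes of very different sizes.

\begin{thebibliography}{99}
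\bibitem{Cas} Cassels, J.W.S.: An Introduction to the Geometry of Numbers.
Springer (1959)
\bibitem{DR} Davidson, I., Ravi, S.S.: Towards auditing unsupervised learning
algorithms and human processes for fairness. arXiv:2209.11762 (2022)
\bibitem{FGKP} Feldman, V., Gopalan, P., Khot, S., Ponnuswami, A.K.: On
agnostic learning of parities, monomials, and halfspaces. SIAM J. Comput.
\textbf{39}(2) (2009)
\bibitem{GKWW} Giannopoulos, P., Knauer, C., Wahlstr\"om, M., Werner, D.:
Hardness of discrepancy computation and epsilon-net verification in high
dimension. arXiv:1103.4503 (2011)
\bibitem{GT} Gur, T., Tamuz, O.: Testing Booleanity and the uncertainty
principle. arXiv:1204.0944 (2012)
\bibitem{IP} Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT.
J. Comput. Syst. Sci. \textbf{62}(2) (2001)
\bibitem{IPZ} Impagliazzo, R., Paturi, R., Zane, F.: Which problems have
strongly exponential complexity? J. Comput. Syst. Sci. \textbf{63}(4) (2001)
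\bibitem{KLS} Kahn, J., Linial, N., Samorodnitsky, A.: Inclusion-exclusion:
Exact and approximate. Combinatorica \textbf{16}(4) (1996)
\bibitem{KNRW} Kearns, M., Neel, S., Roth, A., Wu, Z.S.: Preventing fairness
gerrymandering: Auditing and learning for subgroup fairness. In: Proc. ICML
(2018)
\bibitem{KLMY} Knop, A., Lovett, S., McGuire, S., Yuan, W.: Log-rank and
lifting for AND-functions. arXiv:2010.08994 (2020)
\bibitem{Len} Lenstra, H.W.: Integer programming with a fixed number of
variables. Math. Oper. Res. \textbf{8}(4) (1983)
\bibitem{NS} Naor, M., Shamir, A.: Visual cryptography. In: Proc. EUROCRYPT
(1994)
\bibitem{NKKPM} N\v{e}me\v{c}ek, J., Kozdoba, M., Kryvoviaz, I., Pevn\'y, T.,
Mare\v{c}ek, J.: Bias detection via maximum subgroup discrepancy. In: Proc.
KDD (2025)
\bibitem{PW} P\u{a}tra\c{s}cu, M., Williams, R.: On the possibility of faster
SAT algorithms. In: Proc. SODA (2010)
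\bibitem{Sch} Schaefer, T.J.: The complexity of satisfiability problems. In:
Proc. STOC (1978)
\end{thebibliography}

\clearpage
\appendix
\begin{center}
\fbox{\Large\textbf{Supplementary Material}}
\end{center}

\section{Additional Material for Section~\ref{sec:form}}

\subsection{Basic Facts}

We use two classical theorems, valid for every norm on $\R^K$
\cite[Chapter~VIII]{Cas}. Minkowski's second theorem says that
$\lambda_1\cdots\lambda_K$ times the volume of the unit ball is at most $2^K$.
Mahler's transference theorem says that $\lambda_j\lambda^*_{K+1-j}\le C_K$.
Here the $\lambda_j^*$ are the successive minima of $\Z^K$ in the dual norm,
and $C_K$ depends only on $K$.

Our unit ball contains every vector whose rates satisfy $|x_1|\le1/2$ and
$|x_j-x_1|\le\gamma/2$ for all $j$. Its volume is thus at least
$\gamma^{K-1}\prod_in_i$, and
\begin{equation}\label{eq:mink}
\lambda_1\lambda_2^{K-1}\le\frac{2^K}{\gamma^{K-1}\prod_in_i}.
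\end{equation}

\begin{lemma}\label{lem:tube}
Let $c\in\R^K$. If $\spr(c)<\gamma$, then $c$ is accepted. If the sizes are
$\rho$-comparable and $c$ is accepted, then $\spr(c)<L\gamma$, where
$L=1+\rho K$.
\end{lemma}

\head{Proof:} $D_i(c)$ is a weighted average of the differences $x_j-x_i$ with
$j\ne i$, which gives the first claim. Put $\pi_i=n_i/N$ and
$\bar x=\sum_i\pi_ix_i$. Then $\bar x-x_i=(1-\pi_i)D_i(c)$. So for any class
sizes, an accepted $c$ satisfies
\begin{equation}\label{eq:twosided}
\bar x-x_i<\gamma
\quad\text{and}\quad
\pi_i(x_i-\bar x)=\sum_{j\ne i}\pi_j(\bar x-x_j)<\gamma .
\end{equation}
For comparable sizes $\pi_i\ge1/(\rho K)$, and the second claim follows. \QED

\subsection{Proof of Proposition~\ref{pro:width}}

(a) Take two independent integer vectors of norm at most $1/W$, with rates $x$
and $y$. One of their $2\times2$ minors is a nonzero integer. Hence for some
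$i\ne j$,
\[
1\le n_in_j\,|x_i(y_j-y_i)-y_i(x_j-x_i)|\le\frac{N^2}{4}\cdot\frac{2\gamma}{W^2}.
\]

(b) Each unit vector has norm $1/(\gamma n)$. Of two independent integer
vectors, at least one has unequal coordinates, and so has spread at least
$1/n$.

(c) The unit vectors give $W\ge\gamma n$. For $d\ge1$, let
$q=\lfloor n/d\rfloor$. The vectors $(1,1)$ and $(q,q+1)$ have rates in
$[0,1/d]$. Their spreads are $d/(n(n+d))$ and $(n-qd)/(n(n+d))$, and both are
at most $d/n^2\le\gamma/d$. Thus $W\ge d$. Conversely, one of any two
independent integer vectors has $c_1\ne c_2$, and then
\[
1\le|c_1-c_2|=|n(x_1-x_2)-dx_2|\le(\gamma n+d)\|c\|.
\]

(d) Put $\mu=1/(\gamma^{1-1/K}n)$ and $\tau=\eta\mu$, where $\eta>0$ is a small
constant. If $\lambda_1>\tau$, then \eqref{eq:mink} gives
$\eta\mu<\lambda_2\le(2^K/\eta)^{1/(K-1)}\mu$, as required. It remains to
count the size vectors for which some nonzero $e\in\Z^K$ has $\|e\|\le\tau$.

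Let $h=|e_i|$ be the largest absolute value of a coordinate of $e$. Then
$1\le h\le2n\tau$, and $|e_jn_i-e_in_j|\le4n^2\gamma\tau$ for all $j$. Given
$e$ and $n_i$, the number of choices for each other $n_j$ is at most
\[
1+8n^2\gamma\tau/h\le10n^2\gamma\tau/h,
\]
where we used $h\le2n\tau$ and $\gamma n\ge1$. For each $h$ there are
$O_K(h^{K-1})$ vectors $e$ and $n$ choices of $n_i$. The count is therefore
$O_K(n\tau\cdot n\cdot(n^2\gamma\tau)^{K-1})=O_K(\eta^Kn^K)$. This is at most
$\varepsilon n^K$ when $\eta$ is small enough. \QED

\section{Additional Material for Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:witness}}

For a set $J$ of people, let $u_J(S)$ be 1 if $S\cap P_J=\emptyset$ and 0
otherwise. Then $u_Ju_{J'}=u_{J\cup J'}$, and $c_i(S)$ equals $n_i$ minus the
sum of $u_{\{p\}}(S)$ over class $i$. Hence any polynomial of degree at most
$t$ in $c(S)$ is a linear combination of the functions $u_J$ with $|J|\le t$.

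\begin{lemma}\label{lem:sparse}
Let $Q(S)$ be a polynomial of degree at most $t$ in $c(S)$, and let its support
be $\{S:Q(S)\ne0\}$. Every inclusion-maximal member of the support has type
(i), and every inclusion-minimal member has type (ii).
\end{lemma}

\head{Proof:} Collecting equal terms gives
$Q(S)=\sum_{R\in\mathcal R}a_R\,[S\cap R=\emptyset]$. Here every $a_R$ is
nonzero, every $R$ equals some $P_J$ with $|J|\le t$, and
$|\mathcal R|\le\Phi_t$.

Let $S$ be maximal. Since $Q(S)\ne0$, some $R\in\mathcal R$ is disjoint from
$S$. Take an inclusion-minimal such $R$. Then $Q([m]\setminus R)=a_R\ne0$, so
maximality gives $S=[m]\setminus R$.

Let $S$ be minimal. Encode $T\subseteq S$ by the bits $y_i=[i\notin T]$ for
$i\in S$. Since $Q$ vanishes on the proper subsets of $S$,
\[
\sum_{R\in\mathcal R}a_R\prod_{i\in R\cap S}y_i=Q(S)\prod_{i\in S}(1-y_i).
\]
The right side has $2^{|S|}$ monomials. Multilinear representations on the
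Boolean cube are unique, so $2^{|S|}\le|\mathcal R|$. \QED

\medskip
We now prove Lemma~\ref{lem:witness}. Suppose first that
$\ell_j(c(T))\notin V_j$ for some $j$ and $T$. Then
$Q(T)=\prod_{v\in V_j}(\ell_j(c(T))-v)$ has nonempty support, and every member
of the support has its count vector outside $F$. A maximal member has type (i).

Otherwise $\ell_j(c(T))\in V_j$ for all $j$ and $T$. Fix $S$ with
$c(S)\notin F$, and put
\[
Q(T)=\prod_{j=1}^{K-1}\ \prod_{v\in V_j\setminus\{\ell_j(c(S))\}}
\bigl(\ell_j(c(T))-v\bigr).
\]
The support consists exactly of the sets $T$ with
$\ell_j(c(T))=\ell_j(c(S))$ for all $j$. The forms are independent, so these
count vectors lie on one line. Choose a minimal member $S^-$ and a maximal
member $S^+$ of the support with $S^-\subseteq S\subseteq S^+$. The points
$c(S^-)\le c(S)\le c(S^+)$ are collinear, so $c(S)$ lies on the segment between
the other two. As $F$ is convex, one endpoint is outside $F$.
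Lemma~\ref{lem:sparse} completes the proof. \QED

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $F$ be the set of accepted vectors, which is convex. By transference,
$\lambda^*_{K-1}\le C_KW$. So there are $K-1$ independent integer forms with
$|\ell_j(c)|\le C_KW\|c\|$. By Lemma~\ref{lem:tube}, an accepted $c$ with
$0\le c\le\vn$ has $\|c\|\le L$. Thus Lemma~\ref{lem:witness} applies with
$t\le(K-1)(2C_KLW+1)$.

The algorithm needs only an upper bound on $t$. Integer vectors of norm at most
1 satisfy $|c_i|\le n_i$, so listing them gives $\max\{W,1\}$ in polynomial
time. \QED

\subsection{Proof of Theorem~\ref{thm:all}}

Write $C=\sum_jc_j$ and $e_i=c_i-\pi_iC=n_i(x_i-\bar x)$. Let $F_i$ be defined
by the two inequalities $D_i(c)<\gamma$ and $e_i<\gamma N$. By
\eqref{eq:twosided}, a vector is accepted exactly when it lies in every $F_i$.
Both inequalities depend only on $(c_i,C-c_i)$. We may therefore merge the
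classes other than $i$ and regard $F_i$ as a convex set in the plane. The first
inequality implies $e_i>-\gamma n_i$, so $|e_i|<\gamma N$ on $F_i$.

Let $M=\lceil\gamma^{-1/2}\rceil$. By Dirichlet's approximation theorem, there
are integers $1\le q\le M$ and $r$ with $|q\pi_i-r|\le1/M$. On the part of
$F_i$ where $0\le C\le N$, the nonzero integer form $qc_i-rC$ satisfies
\[
|qc_i-rC|\le q|e_i|+N/M\le3\sqrt\gamma N .
\]
Apply Lemma~\ref{lem:witness} to the two merged classes with
$t\le6\sqrt\gamma N+1$, once for each $i$. \QED

\section{Additional Material for Section~\ref{sec:hard}}

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\underline{Idea of the reduction:} A family of sets fails to be an
exact cover by missing elements or by overlapping. In our population, each miss
moves the count vector by $-u$ and each overlap moves it by $+v$. We choose a
rejected starting point from which all such moves lead to accepted points.

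\head{Step 1: An exact cover instance.} We use the standard reduction through
one-in-three satisfiability \cite{Sch}. Assume that each clause has three
literals, possibly repeated, and that each variable occurs. Replace a clause
$l_1\vee l_2\vee l_3$ by the requirement that exactly one literal is true in
each of
\[
(\neg l_1,w_1,w_2),\qquad(l_2,w_2,w_3),\qquad(\neg l_3,w_3,w_4),
\]
where $w_1,\dots,w_4$ are new variables. These constraints can be met exactly
when the clause is true.

Take as elements all variables and all constraints. Their number $k$ is at most
$10s$. For each literal, form the set consisting of its variable and the
constraints that contain the literal. Every element is in two or three sets,
and an exact cover exists if and only if the formula is satisfiable.

For a family $S$ of these sets, let $a(S)$ be the number of uncovered elements.
Let $b(S)$ be the sum of the sizes of its sets minus the size of their union.
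Then $0\le a(S)\le k$ and $0\le b(S)\le2k$. Both are zero exactly when $S$ is
an exact cover.

\head{Step 2: The population.} Call $(q,u,v)\in(\Z^K)^3$ a \emph{corner} if
\begin{enumerate}
\item[(C1)] $u\ge v\ge0$, $\ q-ku\ge0$ and $q+2kv\le\vn$;
\item[(C2)] for integers $0\le a\le k$ and $0\le b\le2k$, the point $q-au+bv$
is rejected if and only if $a=b=0$.
\end{enumerate}
Suppose that we have a corner. Use one PSV for each set from Step~1. A
\emph{bundle} of size $z\in\Z_{\ge0}^K$ consists of $z_i$ people in class $i$
for each $i$, all with the same PSVs. Create the following bundles:
\begin{itemize}
\item for each element, a bundle of size $u-v$ whose PSVs are the sets
containing that element;
\item for each set $X$, a bundle of size $|X|v$ whose only PSV is $X$;
\item one bundle of size $q-ku$ with every PSV.
\end{itemize}
For nonempty $S$, with $a=a(S)$ and $b=b(S)$, we obtain
\[
c(S)=(k-a)(u-v)+(k-a+b)v+(q-ku)=q-au+bv .
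\]
The set of all PSVs covers everyone created so far, so at most $q+2kv\le\vn$
people have been used. Fill the classes with people who have no PSVs. The empty
set has count vector 0, which is accepted. By (C2), the explanations are
precisely the exact covers.

By (C1), all three vectors of a corner lie between 0 and $\vn$. Since $K$ is
fixed, exhaustive search finds a corner in polynomial time if there is one. It
remains to prove existence. Put
\[
A=200L+32,\qquad\gamma_0=\bigl(2\rho(A+13)\bigr)^{-K}.
\]

\head{Step 3: Nonnegative directions when $\gamma\le\gamma_0$.} Write
$\lambda=\lambda_2=1/W$. We claim that there are integer vectors $g,h$ with
\begin{equation}\label{eq:gh}
0\le h\le g\le15\lambda\vn,\qquad
\spr(g)\le13\lambda\gamma,\qquad
|\spr(h)-A\lambda\gamma|\le6\lambda\gamma .
\end{equation}

Take independent integer vectors $e,f$ of norms $\lambda_1,\lambda_2$, and let
$\Pi$ be the plane they span. By rounding coefficients, every point of $\Pi$ is
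within distance $\lambda$ of an integer point of $\Pi$. Let $\sigma\le1$ be the
maximum of $x_1$ on the unit ball of $\Pi$, and let $G$ attain it.

We first show that $\sigma$ is much larger than $\gamma$. By \eqref{eq:mink},
$\lambda_1\le2\gamma^{1/K}/(\gamma\min_in_i)$. Some rate of $e$ has absolute
value at least $1/\max_in_i$, so $|x_1(e)|\ge1/\max_in_i-\gamma\lambda_1$.
Dividing by $\lambda_1$ gives
\begin{equation}\label{eq:sigma}
\sigma\ge\gamma\Bigl(\frac{\gamma^{-1/K}}{2\rho}-1\Bigr)\ge(A+12)\gamma .
\end{equation}
In particular, all rates of any $c\in\Pi$ have absolute value at most
$(\sigma+\gamma)\|c\|\le2\sigma\|c\|$. The rates of $G$ are within $\gamma$ of
$\sigma$.

Choose $H\in\Pi$ with $x_1(H)=0$ and $\|H\|=1$. Its rates have absolute value
at most $\spr(H)\le\gamma<1$, so $\|H\|=1$ forces $\spr(H)=\gamma$. Now choose
integer points $g,h\in\Pi$ with
\[
\|g-12\lambda G\|\le\lambda,\qquad\|h-\lambda(5G+AH)\|\le\lambda .
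\]
The spread bounds in \eqref{eq:gh} follow from the triangle inequality. The
rates of $g$ are within $\lambda(12\gamma+2\sigma)$ of $12\lambda\sigma$. Those
of $h$ are within $\lambda((A+5)\gamma+2\sigma)$ of $5\lambda\sigma$. By
\eqref{eq:sigma}, they lie in $[9\lambda\sigma,15\lambda\sigma]$ and
$[2\lambda\sigma,8\lambda\sigma]$ respectively. This proves \eqref{eq:gh}.

\head{Step 4: A corner when $\gamma\le\gamma_0$.} Let
$R=\lfloor W/100\rfloor$, and take $\delta\le1/(3000(A+19))$. Since
$1\le k\le10\delta W$, we have $R\ge3(A+19)k$ and $1/200\le R\lambda\le1/100$.
Put $u=g+h$ and $v=g-h$. For integers $y,z\ge0$ define
\[
p(y,z)=(2R-y+z)g+(R-y-z)h=p(0,0)-yu+zv .
\]
By \eqref{eq:gh}, $\spr(p(0,0))\ge(A-32)R\lambda\gamma\ge L\gamma$. So $p(0,0)$
is rejected by Lemma~\ref{lem:tube}. If $R\le y+z\le R+3k$, then
\[
\spr(p(y,z))\le\bigl(13(3R+3k)+3k(A+6)\bigr)\lambda\gamma
\le40R\lambda\gamma<\gamma,
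\]
so $p(y,z)$ is accepted.

Among the rejected points $p(y,z)$ with $y+z<R$, let $q$ be one with the
largest $y+z$. Consider $q-au+bv=p(y+a,z+b)$ for a nonzero pair $(a,b)$ in the
range of (C2). If $y+z+a+b<R$, this point is accepted by the choice of $q$.
Otherwise it is accepted by the last display. This proves (C2). For (C1), we
have $u\ge v\ge0$ by \eqref{eq:gh}, and
\begin{align*}
q-ku&=p(y+k,z)\ge(R-k)g-kh\ge0,\\
q+2kv&=p(y,z+2k)\le(3R+2k)g+Rh\le5Rg\le75R\lambda\vn\le\vn .
\end{align*}

\head{Step 5: A corner when $\gamma_0<\gamma\le1/2$.} Let $r=\lceil2\rho\rceil$,
$u=(1,r,\dots,r)$ and $v=(1,0,\dots,0)$. Put $q_j=\lceil3n_j/4\rceil$ for
$j\ge2$, and let $q_1$ be the largest integer for which $D_1(q)\ge\gamma$. Then
\[
D_1(q)<\gamma+1/n_1,\qquad D_1(u)\ge1/n_1,\qquad D_1(v)=-1/n_1 .
\]
So $q$ is rejected, and $D_1<\gamma$ at every other point $q-au+bv$ in (C2).

Since $W\le N$, we have $1/n_i\le k/n_i\le10\rho K\delta$ for every $i$. At all
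the points in (C2), the first rate is therefore $3/4-\gamma\pm O(\delta)$ and
the other rates are $3/4\pm O(\delta)$. The implied constants depend only on
$K$ and $\rho$. For small enough $\delta$, all rates lie in $[0,1]$, which gives
(C1). Also $D_j\le O(\delta)<\gamma_0$ for $j\ge2$, which completes (C2) and
the proof. \QED

\section{Additional Material for Section~\ref{sec:two}}

Write $\Delta(S)=c_2(S)-c_1(S)$. In each construction, people with no PSVs fill
the classes to the required sizes. We use two gadgets.

\head{The offset.} This consists of $B-1$ people in class 1 who have every PSV.
It adds $-(B-1)$ to $\Delta(S)$ for every nonempty $S$.

\head{The AND gadget.} Let $X_1,\dots,X_b$ be groups of PSVs, with $b\ge1$. For
each $I\subseteq[b]$, create a person with PSVs $\bigcup_{i\in I}X_i$. Put this
person in class 1 if $|I|$ is even and in class 2 otherwise. Each class
receives $2^{b-1}$ people. The uncovered people correspond to the subsets of
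$\{i:S\cap X_i=\emptyset\}$. Hence the gadget adds 1 to $\Delta(S)$ if $S$ meets
every group, and 0 otherwise. In the former case $S$ covers exactly
$2^{b-1}-1$ of its people in class~1.

\subsection{Proof of Theorem~\ref{thm:equal}}

(a) The function $Q=\prod_{j=0}^{B-1}(\Delta^2-j^2)$ is positive on
explanations and zero on all other sets. It is a linear combination of the
$u_J$ with $|J|\le2B$. The coefficient of $u_J$ is a finite difference that
depends only on how many members of $J$ lie in each class, and it can be
computed in polynomial time.

Consider all sets $S$ of a given size that include some specified PSVs and
exclude some others. The sum of $u_J(S)$ over these sets is zero or a binomial
coefficient. We can therefore sum $Q$ over them in time $O^*(\Phi_{2B})$, and
the sum is positive exactly when one of them is an explanation. Find the least
size with a positive sum, and then decide the PSVs one at a time. Finally,
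$\Phi_{2B}\le(en/B)^{2B}$ because $N=2n$.

\smallskip
(b) We may assume $\varepsilon<1$. Take $\kappa$ from SETH with
$\eta=\varepsilon/3$, and let $t=2B-2\ge\kappa$. Given a $\kappa$-CNF formula,
split its $\nu$ variables into $t$ blocks of size at most $\lceil\nu/t\rceil$.
For each choice of $\kappa$ blocks, create a group of PSVs. It has one PSV for
each assignment to those blocks that satisfies all clauses lying within them.
Add one AND gadget on all $\binom t\kappa$ groups, and add the offset.

For each block and each assignment $\phi$ to it, create two people. The person
in class 2 has all PSVs that assign values to this block. The person in class 1
has those among them that disagree with $\phi$. This pair adds 1 to $\Delta(S)$
if some PSV in $S$ assigns the block and all such PSVs agree with $\phi$.
Otherwise it adds 0. Thus each block contributes 0 or 1 in total.

For nonempty $S$ we get $-(B-1)\le\Delta(S)\le t+1-(B-1)=B$. The value $B$
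occurs exactly when $S$ meets every group and its assignments are consistent.
Such an $S$ exists if and only if the formula is satisfiable.

For fixed $B$, we have $n=O(2^{\nu/t})$ and $m=O(2^{\kappa\nu/t})$, and the
construction takes time $nm$ times a polynomial in $\nu$. The supposed
algorithm would take time
$O(2^{\nu((2-\varepsilon)B+\kappa a)/(2B-2)})$. For large $B$, both times are
$O(2^{(1-\varepsilon/3)\nu})$, contradicting SETH.

\smallskip
(c) The explanations form the support of $\prod_{|j|<B}(\Delta-j)$, which has
degree $t=2B-1$. By Lemma~\ref{lem:sparse}, a shortest explanation has length
at most $\log\Phi_t\le t\log(2en/B)$.

For the converse, let $b=\lfloor\log(n/B-1)\rfloor\ge1$. Use the offset and $t$
AND gadgets on disjoint PSVs, each with $b$ groups of one PSV. This needs at
most $B(2^b+1)\le n$ people per class. The only explanation is the set of all
$tb$ PSVs, and $b\ge\log(n/B)-2$. \QED

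\subsection{Proof of Theorem~\ref{thm:plusone}}

Here $D_1=-D_2=(n\Delta-c_1)/(n(n+1))$. So a count vector is rejected exactly
when
\begin{equation}\label{eq:plusone}
|n\Delta-c_1|\ge(B-\tfrac12)(n+1).
\end{equation}

(a) An accepted count vector has $|\Delta|\le2B$. Apply
Lemma~\ref{lem:witness} to the form $c_2-c_1$, with $t=4B+1$.

\smallskip
(b) Since $B\ge2$, \eqref{eq:plusone} shows that every count vector with
$0\le\Delta\le B-1$ is accepted. For even $n$, a count vector with $\Delta=B$
is rejected exactly when $c_1\le n/2-B$.

Take a 3-CNF formula with $s$ clauses, where $s$ is large in terms of $B$, and
with $\nu\le3s$ variables, all of which occur. Put $b=\lceil\sqrt{s/B}\rceil$
and $n=2^{4b}$. Repeat clauses until there are $Bb^2$ of them, and divide them
into $Bb$ batches of $b$ clauses. For each batch, create a group with one PSV
for each assignment to its variables that satisfies it. Then
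$m\le Bb\,2^{3b}\le n$. The population consists of:
\begin{itemize}
\item $B$ AND gadgets with $b$ groups each, which together use every group;
\item for each literal, one person in each class whose PSVs are the assignments
that make the literal true;
\item $z=n/2-B2^{b-1}-\nu$ people in each class who have every PSV.
\end{itemize}
For large $s$ we have $z\ge0$, and each class has received $n/2+\nu\le n$
people.

Every $S$ has $0\le\Delta(S)\le B$, with $\Delta(S)=B$ exactly when $S$ meets
every group. In that case, let $r$ be the number of literals made true by some
member of $S$. Then
\[
c_1(S)=B(2^{b-1}-1)+r+z=n/2-B+(r-\nu).
\]
Every variable is assigned, so $r\ge\nu$, with equality exactly when the
assignments in $S$ are consistent. Hence an explanation exists if and only if
the formula is satisfiable.

The construction takes time $2^{O(\sqrt s)}$, and
$n^{\varepsilon B\log n}=2^{16\varepsilon Bb^2}=2^{(16\varepsilon+o(1))s}$.
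Taking $\varepsilon=\varepsilon_0/17$ gives the claim.

\smallskip
(c) Take $\lceil(n+1)/2\rceil$ PSVs. For each one, put in each class a person
who has only that PSV. Add the offset. These people fit because $n\ge3B$. For
nonempty $S$ we have $\Delta=-(B-1)$ and $c_1=B-1+|S|$. Thus
$|n\Delta-c_1|=(B-1)(n+1)+|S|$. By \eqref{eq:plusone}, $S$ is an explanation
exactly when $|S|\ge(n+1)/2$. \QED

\end{document}
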